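# HOW LARGE A VOTE DOES AN AUDIT CERTIFY? SHARP VOTING BUDGETS FOR LLM SELF-CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-consistency audit tests whether the most probable answer passes a fixed evaluator, so its report concerns an infinitely large vote. We show that every valid audit also certifies a finite vote, whose size is the audit's own stopping time. Let a level-$\alpha$ audit report after $\tau$ responses, and then take a plurality of $\lceil k\tau\rceil$ fresh responses. We determine the largest probability, over all audits, evaluators and distributions, that the report is favorable and the vote fails. For $k<1$ it equals one. For $k\ge1$ it is asymptotic to $(k+1)\alpha^{k/(k+1)}/\sqrt{4\pi k\log(1/\alpha)}$ as $\alpha\downarrow0$. Many equally weak rivals produce the first regime, and one nearly tied rival produces the second. We also prove a finite-sample inequality that links the level of an audit, its speed and the failure of all later votes. Neither result assumes a margin or a bound on the number of answers.

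## 1 INTRODUCTION

Self-consistency samples a language model repeatedly and keeps the plurality answer (Wang et al., 2023). RESOLVE (Anonymous, 2027) audits this rule by testing whether the most probable answer is labeled PASS by a fixed evaluator. CITE (Ota et al., 2026) tests whether one supplied answer is the most probable. Both control false reports about the population, and the RESOLVE paper cautions that its report does not supply a sufficient voting budget.

A deployed vote, however, is finite. It can fail long after the best PASS answer has overtaken any one given rival, because the luckiest of many rivals may still lead. An audit faces no obvious version of this obstacle. It may use any statistic, and tests on large answer spaces can need far fewer samples than empirical frequencies do (Paninski, 2008). This raises our question.

*If an audit reports favorably after $\tau$ responses, how large must a fresh vote be to pass?*

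The answer is $\tau$, with constant exactly one. At any smaller multiple of $\tau$, RESOLVE with a suitable bet can almost always report correctly while the vote almost always fails. From $\tau$ onward, a favorable report followed by a failing vote is rare for every valid audit. At small levels, countably many answers are then no worse than two.

Existing bounds on voting error require the response probabilities and add one term per rival (Cordero-Encinar and Duncan, 2025). Existing lower bounds for CITE and related certifiers concern the expected audit time (Shah et al., 2020; Ota et al., 2026). Our guarantee connects the two tasks and uses only the audit's level and report time. Appendix B discusses further connections and credits the tools that we use.

We make three contributions.

- We replace any family of FAIL answers by one effective rival that governs both the vote and every audit.
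- We derive a finite-sample inequality that converts audit speed into a guarantee for all larger votes.
- We find the worst-case failure probability, including its leading constant and its jump at $k=1$.

## 2 Finite Votes after a Population Audit

We specify the audits under study and the error that a voting budget should control.

### 2.1 Responses and Audits

Responses are i.i.d. from a distribution $P$ with masses $p_a$ on a countable set $\mathcal A$. An evaluator $h$ splits $\mathcal A$ into PASS categories $\mathcal A_1$ and FAIL categories $\mathcal A_0$. With empty maxima equal to zero, put

$$p=\max_{a\in\mathcal A_1}p_a,\qquad q=\max_{b\in\mathcal A_0}p_b,\qquad \Gamma=p-q.$$

A *level-$\alpha$ audit* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ such that $\mathbb P(\tau<\infty)\le\alpha$ under every distribution on $\mathcal A$ with $\Gamma\le0$. It records the time of a favorable report, and is infinite for unfavorable or unresolved runs. Throughout, $0<\alpha<1$ and $L=\log(1/\alpha)$.

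The audit may use independent randomness, know every category and label, and be tuned to $P$. The definition covers RESOLVE, confidence-sequence audits and fixed-sample tests. It covers CITE when the supplied target is the only PASS category. Exchanging the labels gives the corresponding results for unfavorable reports.

### 2.2 Voting Risk

Let $f(m)$ be the probability that the plurality of $m$ responses is FAIL, with ties broken by first appearance. If the vote uses $\lceil k\tau\rceil$ responses independent of the audit, the worst-case probability of a favorable report and a failing vote is

$$R_k(\alpha)=\sup_{\mathcal A,\,h,\,P,\,\tau}\ \mathbb E\big[\mathbb 1\{\tau<\infty\}\,f(\lceil k\tau\rceil)\big],\tag{1}$$

where $\tau$ ranges over level-$\alpha$ audits. We call the expectation in (1) the *voting risk*. It includes correct reports followed by unlucky votes, so the level does not bound it directly.

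Our upper bounds count every tie as a failure. Let $N_t(a)$ count category $a$ among $t$ responses. A *rival set* $B$ is a finite nonempty set of FAIL categories of positive mass. Define

$$F_t(B)=\Big\{\max_{b\in B}N_t(b)\ge\max_{a\in\mathcal A_1}N_t(a)\Big\},\qquad \bar f_B(m)=\mathbb P\Big(\bigcup_{t\ge m}F_t(B)\Big).$$

Then $\bar f(m)=\sup_B\bar f_B(m)$ is the probability that a FAIL category leads or ties at some time $t\ge m$. It is zero if no rival set exists, and $f(m)\le\bar f(m)$.

## 3 The Effective Rival

The comparison uses a rate against one rival and a mass that summarizes many rivals. Write $d(x,y)=x\log(x/y)-x+y$ for the Kullback–Leibler divergence between Poisson laws with means $x$ and $y$.

**A rate against one rival.** For a rival mass $0<v<p$, let $u\in(v,p)$ be the unique solution of $\sum_{a\in\mathcal A_1}(p_a-u)_+=u-v$. The set $S=\{a\in\mathcal A_1:p_a>u\}$ is finite and nonempty. Define

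$$K(v)=d(v,u)+\sum_{a\in S}d(p_a,u),\qquad \delta=1-\frac vu,\qquad K^+(v)=\Big(1+\frac{\delta^2}{100}\Big)K(v).\tag{2}$$

Set $K(v)=K^+(v)=0$ for $v\ge p$. The level $u$ pools the leading PASS masses with the rival, as in Lemma C.6 of Anonymous (2027). With one PASS category, $K(q)$ is that paper's growth rate $\mathcal I(p,q)$.

**A mass for many rivals.** For a rival set $B$ and $n\ge1$, the *effective rival mass* $v_n(B)$ is the unique $v\ge\max_{b\in B}p_b$ with

$$\sum_{b\in B}e^{-n\,d(v,p_b)}=1.\tag{3}$$

It is roughly the frequency that the luckiest rival reaches in $n$ responses. From time $n$ onward, the vote does about as well as if $B$ were one category of this mass.

**Proposition 3.1.** *For every rival set $B$ and all $m\ge n\ge1$,*

$$\bar f_B(m)\le2\exp\{-mK^+(v_n(B))\}.$$

Conversely, an audit with $n$ responses cannot exclude that some member of $B$ truly has this mass.

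**Proposition 3.2.** *For every level-$\alpha$ audit, rival set $B$ and $n\ge1$,*

$$\sqrt L\le\sqrt{\log\frac2{\mathbb P(\tau\le n)}}+\sqrt{nK(v_n(B))}+2.$$

Appendices A.2 and A.3 prove these statements. The same unknown rate appears in both, so it can be eliminated.

## 4 Voting Guarantees

We begin with a bound at fixed sample sizes, and then let the audit's report time choose the size of the vote.

### 4.1 From Audit Speed to All Later Votes

Combining the two propositions and letting $B$ exhaust the FAIL categories of positive mass gives the following theorem.

**Theorem 4.1.** *For every $P$, every evaluator, every level-$\alpha$ audit and all $m\ge n\ge1$,*

$$\sqrt{\log\frac1\alpha}\ \le\ \sqrt{\log\frac2{\mathbb P(\tau\le n)}}+\sqrt{\frac nm\log\frac2{\bar f(m)}}+2.$$

No margin, mass or category count appears. At a small level, an audit is unlikely to report while the vote is still likely to fail. In the other direction, a median report time is a sufficient voting budget.

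**Corollary 4.2.** *If $\mathbb P(\tau\le n)\ge1/2$, then for all $m\ge n$,*

$$\bar f(m)\le2\exp\Big\{-\frac mn\big(\sqrt L-3.2\big)_+^2\Big\}.$$

This follows from $\sqrt{\log4}+2<3.2$. For small $\alpha$, each multiple of the median report time contributes a factor $\alpha^{1-o(1)}$ to the bound.

### 4.2 The Stopping Time as a Voting Budget

In practice one observes a single report time, which may be early by chance. Our main theorem accounts for this.

**Theorem 4.3.** *If $0<k<1$, then $R_k(\alpha)=1$ for every $\alpha$. If $k\ge1$ is fixed, then as $\alpha\downarrow0$,*

$$R_k(\alpha)=(1+o(1))\,\frac{k+1}{\sqrt{4\pi k\log(1/\alpha)}}\ \alpha^{k/(k+1)}.$$

Thus a vote exactly as long as the audit has worst-case risk asymptotic to $\sqrt{\alpha/(\pi\log(1/\alpha))}$. A vote one percent shorter has no uniform guarantee. The supremum in (1) is taken before the limit, so the number of answers and the margin may vary arbitrarily with $\alpha$.

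With $J$ FAIL categories, a union bound over Lemmas A.3 and A.5 gives risk at most $J\alpha^{k/(k+1)}$ for every $k>0$. The theorem says that $J$ can be removed precisely when $k\ge1$.

The proof separates the strongest rival from the rest. The strongest rival gives the stated leading term. If the rest also threaten the vote, then the audit must effectively contend with two rivals. An early report needs luck against both, which has a strictly larger exponent. Appendix A.4 proves the upper bound, and the next section supplies the lower bounds.

## 5 Extremal Distributions

Both lower bounds use one PASS category $a$ and an existing audit. For $0<\lambda<1$, let

$$\tau_\lambda=\inf\big\{t:(1+\lambda)^{N_t(a)}(1-\lambda)^{\max_{b\in\mathcal A_0}N_t(b)}\ge1/\alpha\big\}.$$

This is CITE's pairwise statistic with a single bet. If $\Gamma\le0$, some fixed $b$ has $p_b\ge p_a$. Replacing the maximum by $N_t(b)$ gives a larger process that is a nonnegative supermartingale. Ville's inequality therefore shows that $\tau_\lambda$ has level $\alpha$.

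### 5.1 Many Weak Rivals

**Proposition 5.1.** *Fix $0<k<1$. There is $\lambda_k>0$ such that the following holds for all $\alpha$ and $0<\lambda\le\lambda_k$. Give $a$ mass $2/(J+2)$ and each of $J$ FAIL categories mass $1/(J+2)$. Then the voting risk of $\tau_\lambda$ tends to one as $J\to\infty$. The same holds for the exact crossing time of any fixed RESOLVE monitor that gives positive weight to $\lambda$ and to its first discovery.*

Every favorable report in this example is correct, and the PASS answer is twice as probable as any rival. The vote fails only because it is too short. The example also shows that Theorem 4.1 cannot extend to $m=\lceil kn\rceil$ with $k<1$.

### 5.2 One Nearly Tied Rival

**Proposition 5.2.** *Fix $k\ge1$. Give $a$ mass $(1+\varepsilon)/2$ and one FAIL category mass $(1-\varepsilon)/2$, and take $\lambda=(1+k)\varepsilon$. As $\varepsilon\downarrow0$, the limit inferior of the voting risk of $\tau_\lambda$ is at least*

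$$(1-o(1))\,\frac{k+1}{\sqrt{4\pi kL}}\,\alpha^{k/(k+1)},$$

*where $o(1)$ refers to $\alpha\downarrow0$.*

The worst audit bets $1+k$ times the growth-optimal amount. Its risk comes from lucky streams, on which it stops early and so prescribes a short vote. Appendix A.5 proves both propositions.

## 6 Discussion

Any valid label audit yields a voting budget without a change to its design. The fluctuations that let a weak rival win a vote also prevent an audit from ruling out that this rival is strong.

The guarantee bounds the joint probability of a report and a failing vote. It does not bound failure conditional on a report. It requires fresh i.i.d. responses from the audited policy and the same evaluator. The budget is sufficient but may be far from necessary for a particular query.

The uniform bounds are informative at small levels. Corollary 4.2 is vacuous at $\alpha=0.025$, and we do not quantify the $o(1)$ in Theorem 4.3. We leave open whether $R_k(\alpha)\le\alpha^{k/(k+1)}$ holds for every $\alpha$ when $k\ge1$.

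## REPRODUCIBILITY STATEMENT

The results are mathematical and use no experiments. Appendix A contains the proofs and states the external facts on which they rely.

## APPENDIX

**Overview of Appendices.** Appendix A treats the pooled rate, the vote, the audit, the sharp upper bound and the extremal examples. Appendix B places the results in the literature.

## A PROOFS

Besides standard martingale and entropy inequalities, we use the Berry–Esseen theorem, Donsker's theorem and two facts about a Poisson variable $N$ with mean $\xi$.

- For every $\xi$, $\mathbb P(N\le\xi)\ge1/e$ (Teicher, 1955).
- For integer $\xi$, $\mathbb P(N\ge\xi)\ge1/2$ (Choi, 1994).

Let $\eta(y)=d(1+y,1)=\sum_{j\ge2}(-y)^j/(j(j-1))$. For $0\le y<1$, the series gives

$$\eta(y)\le y^2/2,\qquad \eta(-y)\le y^2,\qquad \eta(-y)-\eta(y)\ge y^3/3.\tag{4}$$

For $0<x\le y$ and $\ell=\log(y/x)$, we have $d(x,y)=x\int_0^\ell(\ell-s)e^s\,ds$ and $d(y,x)=x\int_0^\ell se^s\,ds$. Hence

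$$x\ell^2/2\le d(x,y)\le d(y,x)\le y\ell^2/2.\tag{5}$$

For $r>0$, the Rényi divergence of order $1+r$ between Poisson laws with means $x,y>0$ is

$$D_r(x,y)=y-x+\frac xr\big((x/y)^r-1\big).$$

It is nonnegative, homogeneous of degree one, and decreasing in $x$ on $(0,y]$. The bound $e^{-r\ell}\le1-r\ell+r^2\ell^2/2$ and (5) give

$$D_r(x,y)\le(1+r)\,d(x,y)\qquad(x\le y).\tag{6}$$

### A.1 The Pooled Rate

We show that $K$ bounds the distance to a null distribution from above and the voting exponent from below. Fix $0<v<p$ and use the notation of (2). Put $\lambda_a=p_a/u-1$ for $a\in S$, so that $\sum_S\lambda_a=\delta<1$. Then

$$K=v\log(1-\delta)+\sum_Sp_a\log(1+\lambda_a)=u\Big(\eta(-\delta)+\sum_S\eta(\lambda_a)\Big)\le\tfrac32u\delta^2.\tag{7}$$

Take finitely many $y_a\ge0$, indexed by PASS categories of positive mass, and $y_0>-1$ with $y_0+\sum_ay_a\le0$. Then

$$v\log(1+y_0)+\sum_ap_a\log(1+y_a)\le K.\tag{8}$$

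To see this, sum the inequality $x\log(1+y)\le d(x,w)+wy$, using $w=u$ for $x=v$ and $w=\min(p_a,u)$ for $x=p_a$.

**Lemma A.1.** *For each $r>0$ there is $u_r\in[(p+v)/2,p)$ with the following property. If $(x_i)$ lists $v$ and the PASS masses above $u_r$, then*

$$\sum_i\big((x_i/u_r)^{1+r}-1\big)=0,\qquad\sum_i(u_r-x_i)\le rK,\qquad\sum_iD_r(x_i,u_r)\le(1+r)K.$$

*Proof.* Consider the continuous function

$$w\mapsto(v/w)^{1+r}-1+\sum_{a\in\mathcal A_1}\big((p_a/w)^{1+r}-1\big)_+.$$

It is negative at $p$ and, by convexity, nonnegative at $(p+v)/2$. Let $u_r$ be a zero. Put $z_i=(x_i/u_r)^{1+r}-1$, with index $0$ for $v$. Then $z_a>0$ and $z_0=-\sum_az_a\in(-1,0)$.

Let $\vartheta=r/(1+r)$ and $g(y)=\exp\{((1+y)^\vartheta-1)/r\}-1$. Since $x_i(x_i/u_r)^r=u_r(1+z_i)$,

$$\sum_i(u_r-x_i)=\sum_ix_i\big((x_i/u_r)^r-1\big)=r\sum_ix_i\log(1+g(z_i)).\tag{9}$$

By (8), the second claim follows once $\sum_ig(z_i)\le0$. Differentiation gives $g'=(1-\vartheta)e^{(1-\vartheta)\omega}$, where $\omega(0)=0$ and

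$$\omega'(y)=\frac{(1+y)^\vartheta-1}{1+y}.$$

For $0\le y<1$, Bernoulli's inequality yields $0\le\omega'(y)\le\vartheta y\le-\omega'(-y)$. Thus $g$ is convex on $[0,1)$ and $g'(y)\le g'(-y)$. As $g(0)=0$, we obtain $\sum_ag(z_a)\le g(-z_0)\le-g(z_0)$.

Finally, (9) gives $\sum_iD_r(x_i,u_r)=(1+1/r)\sum_i(u_r-x_i)$, which proves the third claim. □

**Lemma A.2.** *There are $s_a\ge\lambda_a$ for $a\in S$, with sum $s\le3\delta$, such that*

$$\sum_Sp_a(1-e^{-s_a})-v(e^s-1)\ge K^+.$$

*Proof.* For $|y|<1$ let $\sigma(y)=-\log(1-\log(1+y))$, so that $\sigma'=1/(1-\eta)$. On $[0,1)$, the function $\sigma$ is convex and $1\le\sigma'\le2$. By (4),

$$-\sigma(-\delta)-\sigma(\delta)\ge\int_0^\delta\big(\eta(-y)-\eta(y)\big)\,dy\ge\delta^4/12.$$

Take $s_a=\sigma(\lambda_a)$ and add $\delta^4/12$ to one of these numbers. Convexity gives

$$s\le\sigma(\delta)+\delta^4/12\le\min\{3\delta,\,-\sigma(-\delta)\}.$$

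Hence $-v(e^s-1)\ge v\log(1-\delta)$. Before the addition, $p_a(1-e^{-s_a})=p_a\log(1+\lambda_a)$. The addition increases one such term by

$$u\,(1-\eta(\lambda_a))(1-e^{-\delta^4/12})\ge u\delta^4/48.$$

Both parts of (7) now give the claim. □

### A.2 Failure of the Vote

We split a failure according to whether the leading rival is above or below the effective level.

*Proof of Proposition 3.1.* Let $v=v_n(B)$. The claim is trivial if $v\ge p$. Otherwise take $s_a$ and $s$ from Lemma A.2, put $\ell_b=\log(v/p_b)\ge0$, and define

$$W_t^0=\exp\Big\{svt-\sum_Ss_aN_t(a)\Big\},\qquad W_t^b=\exp\Big\{\ell_b(N_t(b)-vt)+sN_t(b)-\sum_Ss_aN_t(a)\Big\}.$$

Each is a product of i.i.d. factors. The mean factor of $W^b$ is

$$e^{-\ell_bv}\Big(1+ve^s-p_b-\sum_Sp_a(1-e^{-s_a})\Big)\le e^{-d(v,p_b)-K^+}.$$

The mean factor of $W^0$ is at most $e^{-K^+}$, because $s\le e^s-1$. Therefore $W=W^0+\sum_BW^b$ is a nonnegative supermartingale. Equation (3) and $m\ge n$ give $\mathbb EW_m\le2e^{-mK^+}$.

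On $F_t(B)$, some $b\in B$ has $N_t(b)\ge N_t(a)$ for all $a\in S$. If $N_t(b)\ge vt$, then $W_t^b\ge1$. Otherwise $W_t^0\ge1$. Ville's inequality, started at time $m$, completes the proof. □

For a single rival we also need the factor in front of the exponential.

**Lemma A.3.** *Let $b$ be FAIL with $0<p_b<p$, and put $x=mK(p_b)$. Then $\mathbb P(F_m(\{b\}))\le e^{-x}$. Uniformly in all other parameters, as $x\to\infty$,*

$$\mathbb P(F_m(\{b\}))\le(1+o(1))\frac{e^{-x}}{\sqrt{4\pi x}}.$$

*Proof.* Apply Lemma A.2 with $v=p_b$. Give a response the score $Z=s$ if it equals $b$, the score $Z=-s_a$ if it equals $a\in S$, and zero otherwise. Then $\mathbb Ee^Z\le e^{-K^+}$, and the total score $Z_{1:m}$ is nonnegative on $F_m(\{b\})$. Markov's inequality gives the bound $e^{-mK^+}\le e^{-x}$. If $\delta\ge x^{-1/4}$, this bound is at most $e^{-x-\sqrt x/100}$, which suffices.

Suppose $\delta<x^{-1/4}$, and tilt the response law by $e^Z$. Writing $\widetilde{\mathbb E}$ for the tilted expectation,

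$$\mathbb P(Z_{1:m}\ge0)\le e^{-x}\,\widetilde{\mathbb E}\big[e^{-Z_{1:m}}\mathbb 1\{Z_{1:m}\ge0\}\big].$$

All implicit constants below are absolute. Since $|Z|\le3\delta$, the tilted masses of $b$ and of each $a\in S$ are $u(1+O(\delta))$. Using $s=\sum_Ss_a$ and $s_a\ge\lambda_a$, we get

$$\widetilde{\mathbb E}Z=O(u\delta^2),\qquad\widetilde{\mathbb E}Z^2\ge(1-O(\delta))\,u\Big(\delta^2+\sum_S\lambda_a^2\Big).$$

By (7), $2K\le(1+O(\delta))\,u(\delta^2+\sum_S\lambda_a^2)$. The tilted variance $\varsigma^2$ is thus at least $(2-O(\delta))K$.

The third absolute central moment is at most $6\delta\varsigma^2$. By Berry–Esseen, the distribution function of $Z_{1:m}$ is within $O(\delta/(\varsigma\sqrt m))$ of a normal one with variance $m\varsigma^2$. The function $e^{-z}\mathbb 1\{z\ge0\}$ has integral one and total variation two. Its tilted expectation is therefore at most

$$\frac{(2\pi)^{-1/2}+O(\delta)}{\varsigma\sqrt m}\le\frac{1+O(x^{-1/4})}{\sqrt{4\pi x}}.\qquad\square$$

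### A.3 Speed of an Arbitrary Audit

We pass to independent counts and change their means until the null holds.

For a nonzero summable vector $x\ge0$ on $\mathcal A$, let $\mathbb P_x$ be the law of independent Poisson counts with means $x_a$. List the counted responses in uniformly random order and run the audit. Let $\varphi$ be the probability, given the counts, that it reports on this list. Put

$$H(x)=-\log\mathbb E_x\varphi.$$

The list is an i.i.d. sample from the normalization of $x$, with an independent Poisson length. Call $x$ *null* if its largest FAIL entry is at least its largest PASS entry. Then

$$H(x)\ge L\ \text{ for null }x,\qquad H(nP)\le\log\frac2{\mathbb P(\tau\le n)}.\tag{10}$$

Suppose $H(x)<\infty$. Let $\rho$ have density $\varphi/\mathbb E_x\varphi$ under $\mathbb P_x$. Let $\kappa_i$ be the Kullback–Leibler divergence of its $i$th marginal from the Poisson law with mean $x_i$. Since $\mathbb P_x$ is a product and $\varphi\le1$,

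$$\sum_i\kappa_i\le\mathrm{KL}(\rho\,\|\,\mathbb P_x)\le H(x).\tag{11}$$

Let $y$ differ from $x$ in finitely many coordinates, all positive in both vectors. Jensen's inequality gives $H(y)\le H(x)+\mathbb E_\rho\log(d\mathbb P_x/d\mathbb P_y)$. In each changed coordinate, apply the entropy inequality $\mathbb E_\rho G\le\kappa_i+\log\mathbb E_xe^G$ with $G$ equal to $r_i>0$ times that coordinate's log likelihood ratio. This yields

$$H(y)\le H(x)+\sum_{i\text{ changed}}\Big(\frac{\kappa_i}{r_i}+D_{r_i}(x_i,y_i)\Big).\tag{12}$$

The next lemma raises one rival to the effective level at a cost independent of the number of rivals.

**Lemma A.4.** *Suppose $H(x)<\infty$. Let $B$ be finite, with $0<x_b\le\nu$ for $b\in B$ and $\sum_Be^{-d(\nu,x_b)}\ge1$. Then for some $b\in B$, raising $x_b$ to $\nu$ increases $\sqrt H$ by at most $2$.*

*Proof.* Put $\chi=\sqrt{H(x)}$. By (11), some $b\in B$ satisfies

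$$\kappa_b\le\chi^2e^{-\Delta},\qquad\text{where }\mu=x_b\text{ and }\Delta=d(\nu,\mu).$$

Write $H_\xi$ for the value of $H$ when this coordinate has mean $\xi$.

*A nearby rival.* Suppose $\Delta\le4+3\chi$. By (12), (6) and (5), $H_\nu\le\chi^2+\kappa_b/r+(1+r)\Delta$ for all $r>0$. Optimizing gives

$$H_\nu\le\chi^2+\Delta+2\chi\sqrt{\Delta e^{-\Delta}}.$$

The last term is at most $2\chi$ in general, and at most $\chi$ when $\Delta>4$. Whether or not $\Delta\le4$, we obtain $H_\nu\le(\chi+2)^2$.

*A distant rival.* Suppose $\Delta>4+3\chi$, and put $z=\sqrt\Delta>2$. Choose $\xi\in(\mu,\nu)$ with $d(\xi,\mu)=(z-1)^2$. We raise the mean first to $\xi$ and then to $\nu$.

Let $\psi$ be the density of the $b$th marginal of $\rho$ under the Poisson law with mean $\mu$. With subscripts denoting the mean of one Poisson count $N$,

$$H_\xi=\chi^2-\log\mathbb E_\xi\psi,\qquad\mathbb E_\mu(\sqrt\psi-1)^2\le\kappa_b.$$

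On $\{N\le\xi\}$, the likelihood ratio of mean $\xi$ to mean $\mu$ is at most $e^{(z-1)^2}$. Hence

$$\mathbb E_\xi\big[(\sqrt\psi-1)^2\,\mathbb 1\{N\le\xi\}\big]\le\chi^2e^{1-2z}.$$

The triangle inequality in $L^2$ and Teicher's bound give

$$\sqrt{\mathbb E_\xi\psi}\ge e^{-1/2}\big(1-\chi e^{1-z}\big).$$

Here $\chi e^{1-z}\le z^2e^{1-z}/3\le4/(3e)<1/2$. Therefore $-\log\mathbb E_\xi\psi\le1+4\chi e^{1-z}\le1+2\chi$, and so $\sqrt{H_\xi}\le\chi+1$.

By (5), the derivative of $\sqrt{d(y,\mu)}$ at $y>\mu$ is at least $1/\sqrt{2y}$. Integrating from $\xi$ to $\nu$ gives $\sqrt2(\sqrt\nu-\sqrt\xi)\le1$. The inequality $w^2-1-2\log w\le2(w-1)^2$ for $w\ge1$ then gives

$$d(\xi,\nu)\le2(\sqrt\nu-\sqrt\xi)^2\le1.$$

Applying (11), (12) and (6) at mean $\xi$ yields $H_\nu\le(1+1/r)H_\xi+1+r$ for every $r>0$. Thus $\sqrt{H_\nu}\le\sqrt{H_\xi}+1\le\chi+2$. □

*Proof of Proposition 3.2.* Assume $\mathbb P(\tau\le n)>0$ and put $v=v_n(B)$. By (3), Lemma A.4 applies to $nP$ with $\nu=nv$. It produces a vector $x'$ with one FAIL mean equal to $nv$ and $\sqrt{H(x')}\le\sqrt{H(nP)}+2$.

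If $v\ge p$, then $x'$ is null. Otherwise move that mean, and every PASS mean above $nu_r$, to $nu_r$. The result is null, so (10), (11), (12) and Lemma A.1 give

$$L\le(1+1/r)H(x')+(1+r)\,nK(v)\qquad\text{for every }r>0.$$

In both cases,

$$\sqrt L\le\sqrt{H(x')}+\sqrt{nK(v)}.\tag{13}$$

The second part of (10) finishes the proof. □

### A.4 The Sharp Upper Bound

Fix $k\ge1$ and put $\theta=k/(k+1)$. We treat one rival by a stopped change of measure, and then show that all other rivals together have a larger exponent.

**Lemma A.5.** *Let $b$ be FAIL with $0<p_b<p$, and put $K=K(p_b)$. For every level-$\alpha$ audit and every $r>0$,*

$$\mathbb E\big[\mathbb 1\{\tau<\infty\}e^{-rK\tau}\big]\le\alpha^{r/(1+r)}.$$

*Proof.* Use Lemma A.1 with $v=p_b$. Replace $p_b$ and the PASS masses above $u_r$ by $u_r$. The new total mass $M$ is at most $1+rK$. Dividing by $M$ gives a distribution $Q$ with $\Gamma\le0$ and the same support as $P$. The first identity in Lemma A.1 yields

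$$\sum_{a:\,p_a>0}p_a\big(p_a/Q(a)\big)^r=M^{1+r}\le e^{r(1+r)K}.$$

Let $\Lambda_t$ be the likelihood ratio of $P$ to $Q$ on $t$ responses. Then $U_t=\Lambda_t^re^{-r(1+r)Kt}$ is a nonnegative supermartingale under $P$, and

$$e^{-rK\tau}=U_\tau^{1/(1+r)}\big(\Lambda_\tau^{-1}\big)^{r/(1+r)}.$$

Optional stopping gives $\mathbb E[\mathbb 1\{\tau<\infty\}U_\tau]\le1$. Validity gives $\mathbb E[\mathbb 1\{\tau<\infty\}\Lambda_\tau^{-1}]=\mathbb P_Q(\tau<\infty)\le\alpha$. Hölder's inequality proves the claim. □

**Lemma A.6.** *There are $c,\alpha_0>0$, depending only on $k$, with the following property. Let $b_1$ be a most probable FAIL category, and let $B$ be a rival set that excludes it. For every level-$\alpha$ audit with $\alpha\le\alpha_0$, all $n\ge1$ and all $m\ge kn$,*

$$\mathbb P(\tau\le n)\,\bar f_B(m)\le\alpha^{\theta+c}.$$

*Proof.* Assume $\mathbb P(\tau\le n)>0$. Put

$$v=v_n(B),\qquad H_0=\log\frac2{\mathbb P(\tau\le n)},\qquad V=knK^+(v).$$

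Since $k\ge1$, Proposition 3.1 bounds the product in the lemma by $4e^{-H_0-V}$.

*Creating two rivals.* Apply Lemma A.4 to $nP$ to raise some $b\in B$ to mean $nv$. If $p_{b_1}\ge v$, two FAIL means are now at least $nv$. Otherwise apply the lemma again, to $(B\setminus\{b\})\cup\{b_1\}$. Its hypothesis holds because $p_b\le p_{b_1}<v$.

In either case we obtain a vector $x''$ with unchanged PASS means, one FAIL mean equal to $nv$, and another at least $nv$. Its value $H_2=H(x'')$ satisfies $\sqrt{H_2}\le\sqrt{H_0}+4$. The derivation of (13) applies to $x''$ and gives

$$\sqrt L\le\sqrt{H_2}+\sqrt V.\tag{14}$$

*Choosing the less affected rival.* Suppose $v<p$, and compute the $\kappa_i$ at $x''$. Of the two rivals, let $b'$ have the smaller $\kappa$. By (11),

$$\sum_{a\in\mathcal A_1}\kappa_a+2\kappa_{b'}\le H_2.$$

Lower all PASS means above $nu_k$ to $nu_k$. Raise the mean of $b'$ to $nu_k$ if it is smaller. The result is null. Use (12) with $r_i=k$ on PASS coordinates and $r_{b'}=k/2$. Lemma A.1 and the monotonicity of $D_{k/2}$ give

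$$L\le(1+1/k)H_2+n\big[(1+k)K-D_k(v,u_k)+D_{k/2}(v,u_k)\big].$$

Since $u_k\ge(u+v)/2$, we have $v/u_k\le1-\delta/2$, and so $(v/u_k)^{k/2}\le1-\delta/4$. By (7),

$$D_k(v,u_k)-D_{k/2}(v,u_k)=\frac vk\big(1-(v/u_k)^{k/2}\big)^2\ge\frac{u(1-\delta)\delta^2}{16k}\ge\frac{(1-\delta)K}{24k}.$$

Multiplying the bound on $L$ by $\theta$ yields

$$\theta L\le H_2+(1-\gamma)V,\qquad1-\gamma:=\max_{0\le\delta\le1}\frac{1-(1-\delta)/(24k(1+k))}{1+\delta^2/100}<1.\tag{15}$$

If $v\ge p$, then $V=0$ and (15) follows from (14).

*Combining the bounds.* Choose $\varepsilon\in(0,1)$ with $(1-\sqrt\varepsilon)^2>\theta$. If $V\le\varepsilon L$, then (14) gives $H_2\ge(1-\sqrt\varepsilon)^2L$. Otherwise (15) gives $H_2+V\ge(\theta+\gamma\varepsilon)L$. Thus $H_2+V\ge(\theta+2c)L$ for some $c>0$ that depends only on $k$ and satisfies $\theta+2c\le1$.

If $H_0\ge L$, then $4e^{-H_0-V}\le4\alpha$. Otherwise $H_2\le H_0+8\sqrt L+16$, and

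$$4e^{-H_0-V}\le4e^{8\sqrt L+16}\alpha^{\theta+2c}.$$

Both bounds are below $\alpha^{\theta+c}$ for small $\alpha$. □

*Proof of Theorem 4.3.* Propositions 5.1 and 5.2 give the lower bounds. It remains to bound the voting risk uniformly for $k\ge1$. It is at most $\alpha$ if $\Gamma\le0$, and zero if $q=0$. Assume $0<q<p$, and let $b_1$ be FAIL with mass $q$. Then

$$f(m)\le\mathbb P(F_m(\{b_1\}))+\sup_{B\not\ni b_1}\bar f_B(m).$$

Put $A=\alpha^{\theta+c}$. By Lemma A.6, the second term contributes at most

$$\sum_{n:\,\mathbb P(\tau=n)>0}\mathbb P(\tau=n)\min\Big\{1,\frac A{\mathbb P(\tau\le n)}\Big\}\le\int_0^1\min\{1,A/y\}\,dy=A\Big(1+\log\frac1A\Big).$$

This is $o(\alpha^\theta/\sqrt L)$.

For the first term, fix $\varepsilon\in(0,1)$, and put $K=K(q)$ and $x_0=(1-\varepsilon)L/(1+k)^2$. By Lemma A.3, and Lemma A.5 with $r=k$, reports with $K\tau\ge x_0$ contribute at most

$$(1+o(1))\frac{\alpha^\theta}{\sqrt{4\pi kx_0}}=(1+o(1))\frac{(1+k)\,\alpha^\theta}{\sqrt{4\pi k(1-\varepsilon)L}}.$$

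For earlier reports, choose $r>k$ with $1+r=(1+k)/(1-\varepsilon/2)$. The same lemmas bound their contribution by

$$e^{(r-k)x_0}\alpha^{r/(1+r)}=\alpha^{\theta+(r-k)\varepsilon/(2(1+k)^2)}=o(\alpha^\theta/\sqrt L).$$

All estimates are uniform over audits, evaluators and distributions. Let $\alpha\downarrow0$ and then $\varepsilon\downarrow0$. □

### A.5 The Extremal Distributions

*Proof of Proposition 5.1.* Here $q=1/(J+2)$ and $p=2q$. Put $d_*=d(2,1)=2\log2-1$. Choose $x$ with $kxd_*<1<xd_*$, and $y\in(1,2)$ with $x\,d(y,1)>1$. Choose $\lambda_k\in(0,1)$ so that

$$2\log(1+\lambda)+y\log(1-\lambda)>0\qquad\text{for }0<\lambda\le\lambda_k.$$

Let $n=\lceil x(\log J)/q\rceil$.

*The audit reports by time $n$.* Chernoff's bound gives

$$\mathbb P\Big(\max_{b\in\mathcal A_0}N_n(b)\ge ynq\Big)\le Je^{-nq\,d(y,1)}\to0.$$

Also $N_n(a)/(nq)\to2$ in probability. The statistic defining $\tau_\lambda$ therefore diverges in probability at time $n$, and $\mathbb P(\tau_\lambda\le n)\to1$.

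RESOLVE uses counts taken after the first appearance of $a$. This removes one count from $a$ and cannot increase any rival count. Its evidence is thus at least a fixed positive multiple of the same statistic, and it also crosses by time $n$ with probability tending to one.

*Every short vote is likely to fail.* Under the uniform distribution on the $J+1$ categories, $a$ wins with probability $1/(J+1)$ by symmetry. On $m$ responses, the likelihood ratio of $P$ to this distribution is

$$2^{N_m(a)}(1-q)^m\le\exp\{N_m(a)\log2-mq\}.$$

For $m\le\lceil kn\rceil$, the exponent has mean $mqd_*\le(kxd_*+o(1))\log J$ and variance $O(\log J)$ under $P$. Fix $\zeta\in(kxd_*,1)$. Splitting at likelihood ratio $J^\zeta$ and applying Chebyshev's inequality gives

$$1-f(m)\le\frac{J^\zeta}{J+1}+O\Big(\frac1{\log J}\Big),$$

uniformly over $1\le m\le\lceil kn\rceil$. The voting risk therefore tends to one. □

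*Proof of Proposition 5.2.* Put $c=1+k$ and $\theta=k/c$. By Donsker's theorem, the log statistic at time $\lfloor s/\varepsilon^2\rfloor$ converges as a process to $c(W_s+s)-c^2s/2$, where $W$ is standard Brownian motion. Brownian first passage times are almost surely continuous functionals of the path. Hence $\varepsilon^2\tau_\lambda$ converges in law on $[0,\infty]$ to the time at which Brownian motion with drift $1-c/2$ first reaches $z=L/c$.

For drift $\mu$, this passage time has the possibly defective density

$$g_\mu(s)=\frac z{\sqrt{2\pi s^3}}\exp\Big\{-\frac{(z-\mu s)^2}{2s}\Big\}.$$

Let $\Phi$ be the standard normal distribution function. The central limit theorem gives $f(\lceil ks/\varepsilon^2\rceil)\to\Phi(-\sqrt{ks})$, uniformly for $s$ in compact subsets of $(0,\infty)$. The limit inferior of the voting risk is therefore at least

$$\int_0^\infty g_{1-c/2}(s)\,\Phi(-\sqrt{ks})\,ds.$$

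Since $(1-c/2)^2+k=(c/2)^2$, we have $g_{1-c/2}(s)e^{-ks/2}=\alpha^\theta g_{c/2}(s)$. The integral equals

$$\alpha^\theta\,\mathbb E\big[e^{kT/2}\Phi(-\sqrt{kT})\big],$$

where $T$ has the probability density $g_{c/2}$. As $L\to\infty$, $T/L\to2/c^2$ in probability. Also $e^{y^2/2}\Phi(-y)\sim1/(y\sqrt{2\pi})$ as $y\to\infty$. Fatou's lemma shows that the expectation is at least $(1-o(1))\,c/\sqrt{4\pi kL}$. □

## B EXTENDED RELATED WORK

### B.1 Finite Voting Budgets

Classical multinomial selection chooses a sample size from an assumed separation between the leading categories (Bechhofer et al., 1959). Cordero-Encinar and Duncan (2025) bound voting error for a known distribution and derive its large-deviation rate. Li and Li (2026) determine when the observed counts already fix the outcome of a vote with a given budget. Our budget is instead read from an audit, and its guarantee holds uniformly over unknown distributions.

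### B.2 Population Certificates

The closest work is RESOLVE (Anonymous, 2027), which introduces the label target and separates it from finite votes. Shah et al. (2020), Anand Jain et al. (2022) and Ota et al. (2026) identify or certify an exact mode. These papers control errors about the population and study the responses needed to do so. Theorems 4.1 and 4.3 derive a further guarantee from validity alone.

Whether a significant result recurs in fresh data is an old question (Goodman, 1992; Killeen, 2005), recently studied by Vu and Faridani (2026). That literature mainly predicts the replication of one effect from its observed significance. Our risk is a worst case over sequential tests and countably many competing answers. The jump at $k=1$ comes from those competitors and does not occur for a bounded number of answers.

### B.3 Inherited Tools

Several steps adapt established ideas.

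- Splitting a union bound at the level where it equals one follows the analysis of orthogonal signals in Gallager (1968).
- Rényi changes of measure are standard in strong converses (Arimoto, 1973).
- Lemma A.3 uses the tilting method of Bahadur and Ranga Rao (1960).
- The audit in Proposition 5.2 is a one-sided version of the test of Wald (1945).
- Hiding one raised mean among many Poisson counts is a standard lower-bound device, developed for goodness-of-fit testing by Kotekal et al. (2024).
- Bounding the total change of marginals by the entropy cost of an event appears, for example, in Impagliazzo et al. (2014).

Lemma A.4 combines the last two ideas to obtain an absolute additive cost at every power and for all means. Lemmas A.1 and A.2 match the audit and voting rates without losing a constant factor. Lemma A.6 then removes all but one rival from the leading term.
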